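# Stable Tree Field Integrators: Tight Bounds on Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-adaptive tree field integrators apply any distance kernel on an unweighted $n$-vertex tree in $O(n\log^2 n)$ exact operations, but lose accuracy on kernels of large dynamic range. We determine how far this guarantee extends to entrywise numerical stability. On **every** tree $T$, the smallest stable linear circuit for a worst-case kernel has size $\Theta(\Psi(T))$, where $\Psi(T)$ is $n$ plus the sum of the vertex heights. The lower bound is unconditional, allows subtraction and arbitrary complex constants, and is quadratic on paths. We also show that the accuracy lost by FFT-based integrators is unavoidable for near-linear circuits, up to $O(\log n)$ bits. The kernels used in applications escape this barrier: we construct exact **subtraction-free** integrators of size $n\,\mathrm{polylog}\,n$ for all Gaussian masks, and of size $n^{1+o(1)}$ for all log-convex kernels. On image grids, the serpentine path turns out to be the most expensive spanning tree for stable integration, while one tree is optimal in both cost and stretch.

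## 1 Introduction and Related Work

Take an unweighted tree $T=(V,E)$ with $n\ge2$ vertices, a field $x\in\mathbb R^V$, and a kernel $f:\mathbb Z_{\ge0}\to(0,\infty)$. *Tree field integration* is the computation of

$$w_u=\sum_{v\in V}f(\mathrm{dist}(u,v))\,x_v,\qquad u\in V. \tag{1}$$

We write this as $w=Kx$. Choromanski et al. (2022) compute it in $O(n\log^2n)$ operations, using separators and fast Fourier transforms (FFTs). Choromanski et al. (2024) extend the method to weighted trees for a class of kernels. The structure-adaptive integrator StAd-TFI of Roy et al. (2026) keeps the $O(n\log^2 n)$ bound and reaches $O(n\log n)$ on paths and several other families.

These guarantees assume exact arithmetic. Sinkhorn iterations and attention both divide by outputs of (1), so they need small outputs to be accurate too. Roy et al. (Appendices E.2–E.3) clamp the exponent of their attention mask to prevent overflow, and report larger FFT errors on trained masks of large dynamic range. We ask whether a better integrator could have both the speed of StAd-TFI and the entrywise accuracy of direct summation.

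Miller (1975) showed that stability requirements can force lower bounds, in particular for matrix multiplication. For convolution, the closest result is that of Grinchuk and Sergeev (2011): some circulant Boolean matrices need OR-circuits of size $\Omega(n^2/\log^5n)$. That bound concerns circuits without cancellation and does not involve tree geometry. Imbach and Moroz (2023) and Bui (2026) give stable polynomial algorithms that adapt to the magnitudes of the input. Bui also notes that coefficientwise accurate convolution is at least as hard as min-plus convolution. We study integrators that apply a fixed linear circuit to the field, as all the tree integrators above do.

We prove three results.

1. We determine the worst-case cost of stable integration on each individual tree, up to a constant factor (Theorem 1).
2. We show that the FFT's loss of accuracy is essentially optimal (Theorem 2).
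3. We give exact subtraction-free circuits of near-linear size for the attention mask and the benchmark kernel of Roy et al. (Theorem 3).

## 2 Stable Tree Field Integrators

Root $T$ arbitrarily. The *height* $h(v)$ is the largest distance from $v$ to a descendant. Put

$$n_k=|\{v:h(v)\ge k\}|,\qquad \Psi(T)=\sum_{v\in V}(1+h(v))=\sum_{k\ge0}n_k .$$

All results hold for every choice of root, and all implied constants are absolute. Proofs are in the appendices.

### 2.1 Circuits and Stability

A *linear circuit* is a directed acyclic graph whose sources are the inputs $x_v$ and whose sinks are the outputs $w_u$. Each wire $e$ multiplies by a constant $c_e\in\mathbb C$, and each non-input node adds its incoming values. The *size* is the number of wires.

The circuit computes a matrix $\widetilde K$, where $\widetilde K_{uv}$ is the sum, over paths from $x_v$ to $w_u$, of the product of the constants on the path. Let $\Phi_e(u,v)$ be the contribution of the paths through $e$. A relative error $\delta$ on wire $e$ changes $\widetilde K$ by exactly $\delta\Phi_e$.

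**Definition 1 (Stability).** For $\kappa\ge1$, a circuit is *$\kappa$-stable* for $K$ if, for all $u,v$ and all wires $e$,

$$|\widetilde K_{uv}-K_{uv}|\le K_{uv}/2,\qquad |\Phi_e(u,v)|\le\kappa K_{uv}.$$

It is *exact* if $\widetilde K=K$, and *subtraction-free* if all its constants are nonnegative reals.

The second condition says that, on nonnegative fields, a relative error $\delta$ on one wire changes each output by at most $\kappa|\delta|w_u$. Thus $\log_2\kappa$ counts lost bits. Errors may occur on every wire, as in the rounding model $a(1+\delta_1)\pm b(1+\delta_2)$ for additions (Higham, 2002, Section 2.4).

An exact subtraction-free circuit is $1$-stable. If all $s$ of its wires have relative error at most $\delta<1$, each entry changes by a factor between $(1-\delta)^s$ and $(1+\delta)^s$, whatever the range of $f$.

### 2.2 Cluster Decomposition

We first reduce (1) to the Hankel matrices $\mathcal H_r=[f(i+j)]_{0\le i,j<r}$. StAd-TFI overcounts some interactions and then subtracts a correction. We avoid this by merging clusters with two boundary vertices, as in top trees (Alstrup et al., 2005), in order of diameter.

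**Lemma 1 (Reduction to Hankel blocks).** Suppose $\mathcal H_r$ has an exact circuit of size at most $C(r)$ for each power of two $r$. Then $K$ has an exact circuit of size

$$O\Big(n\,C(8)+\sum_{r=1,2,4,\dots}\frac{n_r}{r}\,C(16r)\Big).$$

It consists of copies of the given circuits and of wires with constant $1$ or $f(0)$.

### 2.3 Arbitrary Kernels: A Tight Bound on Every Tree

A wire's contribution $\Phi_e$ has rank one. For a strongly log-concave kernel, this prevents a wire from carrying a substantial share of two ancestor–descendant interactions of the same length with different ancestors. A potential argument then limits how much one wire can do across different lengths. Counting families of disjoint paths in this way is in the spirit of Pippenger and Valiant (1976).

**Proposition 1 (Log-concave kernels).** Let $\lambda=\ln(6\kappa n^2)$. Let $f=\exp(-g)$, where $g$ is convex and increasing with $g(0)=0$. Let $\mathcal K$ be the set of $k\ge1$ such that

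$$g(k)\ge4\lambda\quad\text{and}\quad g(k+1)-2g(k)+g(k-1)\ge5\lambda .$$

Then every $\kappa$-stable circuit for $K$ has size at least

$$\frac1{24}\sum_{k\in\mathcal K}n_k\Big(1-\frac{g(k-1)}{g(k)}\Big).$$

> **Theorem 1 (Cost of stable integration).** Let $T$ be any tree.
>
> (a) Every kernel has an exact subtraction-free circuit of size $O(\Psi(T))$.
>
> (b) For every $\kappa\ge1$, the kernel $f(d)=(6\kappa n^2)^{-5(2^d-1)}$ has no $\kappa$-stable circuit of size less than $\Psi(T)/49$.

The hard kernel need not depend on $n$ or $\kappa$. On a path, Proposition 1 gives $\Omega(n^2)$ for the fixed kernel $\exp(1-2^d)$, even with $\kappa=\exp(2^{n/2})$.

The quantity $\Psi$ already appears implicitly in StAd-TFI. Decompose $T$ into backbones $P$ by always descending to a child of greatest height. Then $\Psi(T)=\sum_P|P|(|P|+1)/2$. Apart from the root backbone, this has the order of $\sum_\alpha(D_\alpha+1)^2$, the cost of the dense correction terms of Roy et al. (Appendix E.5), summed over the recursion. Their quadratic dependence on the component depths $D_\alpha$ is therefore necessary for stable integration with arbitrary kernels.

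### 2.4 Kernels of Bounded Range: The FFT's Loss Is Optimal

The kernel in Theorem 1(b) has an enormous range. Polynomial range suffices if we give up logarithmic factors.

> **Theorem 2 (Accuracy threshold).** Let $T$ be any tree and let $R\ge1$.
>
> (a) Every kernel with values in $[1/R,1]$ has an exact $O(nR)$-stable circuit of size $O(n\log^2n)$.
>
> (b) For some kernel with values in $\{1/R,1\}$, every $\kappa$-stable circuit with $\kappa<R/(6n^4)$ has size $\Omega(\Psi(T)/\log^7n)$.

On a path, every integrator of size $o(n^2/\log^7n)$ therefore loses $\log_2R-O(\log n)$ bits on some kernel of range $R$. The FFT loses at most $\log_2R+O(\log n)$. Part (b) carries the thin-matrix argument of Mehlhorn (1979) and Grinchuk and Sergeev (2011) over to circuits with cancellation.

### 2.5 Specialized Kernels: Near-Linear Size without Subtraction

Roy et al. use the Gaussian mask $\exp(\theta_2d^2+\theta_1d+\theta_0)$ for attention and $1/(1+d)$ for benchmarks. We handle both with two constructions.

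The first applies to slowly varying blocks. It simulates the FFT with nonnegative weights on roots of unity, and the block's constant term absorbs the resulting excess mass. The idea of absorbing a signed computation into a positive background is due to Hrubeš (2020).

**Lemma 2 (Slowly varying blocks).** Let $r$ be a power of two, $\Lambda\ge1$, and $F>0$ on $\{0,\dots,2r-2\}$. Suppose all increments $\ln F(k+1)-\ln F(k)$ lie within $\Lambda/r$ of one number. Then $[F(i+j)]_{0\le i,j<r}$ has an exact subtraction-free circuit of size $O(\Lambda r\log^{3/2}(2r))$.

The second applies when $\ln F$ is strongly convex. All blocks on one block antidiagonal share a single smaller circuit, after their inputs are weighted by an exponential tangent to $F$. Convexity makes the leakage into other blocks small. We then adjust the smaller matrices so that the total, including leakage, is exact. For Gaussians, the weighting steps are again Gaussian matrices. The resulting recursion uses the index splitting of Cooley and Tukey (1965) and the quadratic identity of Bluestein (1970).

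**Lemma 3 (Log-convex blocks).** Let $r$ be a power of two. If $\ln F$ is convex, then $[F(i+j)]_{0\le i,j<r}$ has an exact subtraction-free circuit of size $r\,2^{O(\sqrt{\log r})}$. If $\ln F$ is a quadratic polynomial, convex or concave, size $O(r\log^{4.6}(2r))$ suffices.

In particular, the Vandermonde matrix $[q^{ij}]$ has a near-linear subtraction-free circuit for every real $q>0$.

> **Theorem 3 (Stable integrators for the standard kernels).** On every tree there are exact subtraction-free circuits of the following sizes:
>
> (a) $O\big(\sum_v\log^{5.6}(2+h(v))\big)$ for every Gaussian mask, uniformly in $\theta_0,\theta_1,\theta_2\in\mathbb R$;
>
> (b) $O\big(\sum_v\log^{2.5}(2+h(v))\big)$ for $f(d)=1/(1+d)$;
>
> (c) $n\,2^{O(\sqrt{\log n})}$ for every log-convex kernel.
>
> Conversely, if $\theta\ge4\ln(6\kappa n^2)$, every $\kappa$-stable circuit for $\exp(-\theta d^2)$ has size at least $\frac1{24}\sum_v\ln(1+h(v))$.

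Log-convex kernels are thus always almost linear, while log-concave kernels can be quadratic. A decaying Gaussian is log-concave, but reversing the columns of a Hankel block makes it log-convex up to row and column scaling.

## 3 Applications

### 3.1 Comparisons across Tree Families

Evaluating $\Psi$ gives the following worst-case costs.

| Tree | StAd-TFI bound, exact arithmetic | Optimal stable size |
|---|---|---|
| Path | $O(n\log n)$ | $\Theta(n^2)$ |
| Caterpillar with spine length $m$ | $O(n+m\log m)$ | $\Theta(n+m^2)$ |
| Spider with arms of length $h$ | $O(n\log(h+1))$ | $\Theta(nh)$ |
| Spine with $\sqrt n$ pendant paths of length $\sqrt n$ | $O(n\log n)$ | $\Theta(n^{3/2})$ |
| Complete binary tree | $O(n\log n)$ | $\Theta(n)$ |

### 3.2 Spanning Trees for Vision Transformers

The *average stretch* of a spanning tree of the patch grid is the mean tree distance between grid neighbors. Roy et al. (Appendix E.7) find that low stretch favors predictive accuracy while paths favor speed, and conclude that no tree is optimal for both. For stable integration this conflict disappears.

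**Corollary 1 (Patch grids).** Consider the square grid with $N=4^j$ vertices.

1. Every Hamiltonian path has $\Psi=\Theta(N^2)$, the largest possible order.
2. Every spanning tree has $\Psi=\Omega(N\log N)$.
3. The recursive quadrant tree has $\Psi=O(N\log N)$ and average stretch $O(\log N)$. On it, every Gaussian mask has an exact subtraction-free circuit of size $O(N)$.

The stretch in part 3 is optimal, since every spanning tree of the grid has average stretch $\Omega(\log N)$ (Alon et al., 1995). On the serpentine path, the sharp masks of Theorem 3 need size $\Omega(N\log N)$.

## 4 Conclusion

The near-linear guarantee of StAd-TFI cannot be made entrywise stable for arbitrary kernels: the cost on each tree is $\Theta(\Psi(T))$. It can be made stable for Gaussian masks, at a polylogarithmic overhead.

The lower bounds do not cover algorithms that branch on the field or rely on particular additions being exact. The sizes in Theorem 3 count evaluation only. The constants are computed once per tree and kernel, and we make no claim about practical speed. The exact power of the logarithm for Gaussian masks remains open, as does the complexity of $\exp(-d^3)$.

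## A Constructions and Deferred Proofs

Unused and identically zero nodes are deleted from every construction. Scaling rows and columns by positive numbers costs nothing, since the factors can be absorbed into the wires at the inputs and outputs.

### A.1 Cluster Decomposition

**Proof of Lemma 1.** Give the root a dummy parent, and let each of the $n$ edges *own* its lower endpoint. A *boundary vertex* of a connected edge set is one of its vertices that meets an edge outside the set. A *cluster* is a connected edge set with at most two boundary vertices.

Start with single edges. In round $j=0,1,\dots$, repeatedly merge two clusters of diameter at most $2^j$ whose union is a cluster, until no such pair remains.

*Counting clusters.* Suppose at least two clusters remain after a round. Call a cluster *large* if its diameter exceeds that round's threshold, and let $b$ be the number of large clusters.

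Represent each cluster by an edge between its boundary vertices, adding a private leaf if it has only one. This gives a tree. Two adjacent edges of this tree can be merged if one is a leaf edge or if their common node has degree two.

Hence a small leaf edge meets only large edges. There are therefore at most $2b$ small leaf edges, and at most $3b$ leaves in all. So at most $3b$ nodes have degree three or more. Every node of degree two meets a large edge, so there are at most $2b$ of these. Thus at most $8b$ clusters remain. In particular, only one remains once $2^j\ge n$.

Let $j\ge3$ and $r=2^{j-3}$. A cluster that is large after round $j-1$ has diameter above $4r$, so it contains a descending path of $2r$ edges. It therefore owns at least $r$ vertices of height at least $r$. Hence round $j$ makes at most $8n_r/r$ merges. Rounds $0,1,2$ together make fewer than $n$.

*The circuit.* For a cluster $S$ with boundary vertex $z$, let $X_{S,z}[i]$ be the sum of $x_v$ over the vertices owned by $S$ at distance $i$ from $z$. Suppose $S_1$ and $S_2$ are merged at their common vertex $z$, and $z'\in S_1$ is a boundary vertex of the union. Then

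$$X_{S_1\cup S_2,z'}[i]=X_{S_1,z'}[i]+X_{S_2,z}[i-\mathrm{dist}(z,z')].$$

This takes $O(2^j)$ unit wires per merge in round $j$. A reversed copy of this network delivers a value inserted at $(S,z,i)$ exactly once to each vertex owned by $S$ at distance $i$ from $z$.

At each merge, insert $\mathcal HX_{S_2,z}$ at $(S_1,z)$ and $\mathcal HX_{S_1,z}$ at $(S_2,z)$. Here $\mathcal H=\mathcal H_8$ in rounds $j\le2$, and $\mathcal H=\mathcal H_{16r}$ afterwards. Two distinct vertices first come to be owned by one cluster at exactly one merge, and their path passes through the vertex $z$ of that merge. So every off-diagonal term of (1) is produced once. Another $n$ wires supply the terms $f(0)x_u$. Since $C(r)\ge r$, the size is as claimed. ∎

### A.2 Lower Bounds

Fix a $\kappa$-stable circuit of size $s$. Every output has an incoming wire, so $s\ge n$. We may assume $s\le n^2$, as otherwise the claimed bounds hold.

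Let $\mathrm{in}_z(v)$ be the sum of path products from input $v$ to node $z$. Let $\mathrm{out}_z(u)$ be the corresponding sum from $z$ to output $u$. For a wire $e=(y,z)$,

$$\Phi_e(u,v)=\mathrm{out}_z(u)\,c_e\,\mathrm{in}_y(v).$$

Treat each node $z$ as a wire $(z,z)$ with constant $1$ in this formula, and call both wires and nodes *elements*. There are at most $3s$ elements. With $a_e=|\mathrm{out}_z|$ and $b_e=|\mathrm{in}_y|$, each satisfies

$$|\Phi_e(u,v)|=|c_e|\,a_e(u)\,b_e(v)\le s\kappa K_{uv}. \tag{2}$$

For a node, the inequality holds because its matrix is the sum over its incoming wires, or over its outgoing wires if it is an input. Call $e$ *heavy* for $(u,v)$ if $|\Phi_e(u,v)|\ge K_{uv}/(6s)$.

**Lemma 4 (Heavy chains).** For each $(u,v)$ there are distinct heavy elements $e_1,\dots,e_\ell$ such that $b_{e_1}$ is the indicator of $v$, $a_{e_\ell}$ is the indicator of $u$, and consecutive elements have the same vector $a$ or the same vector $b$.

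**Proof.** Split each node $z$ into an arc $z^-\to z^+$, with wires entering $z^-$ and leaving $z^+$. The arcs of this graph are the elements. The numbers $\Phi_e(u,v)$ form a complex flow of value $\widetilde K_{uv}$ from $v^-$ to $u^+$, conserved elsewhere.

Consider the points reachable from $v^-$ along heavy arcs, ignoring directions. If $u^+$ were not among them, the net flow out of this set would have modulus less than $3s\cdot K_{uv}/(6s)\le|\widetilde K_{uv}|$, a contradiction.

Take a simple undirected heavy path from $v^-$ to $u^+$. Its first and last arcs are the input $v$ and the output $u$. Arcs meeting at a point $z^-$ share $a$, and arcs meeting at $z^+$ share $b$. ∎

**Proof of Proposition 1.** We have $|\Phi_e|\le\exp(\lambda)K$ everywhere, and $|\Phi_e|\ge\exp(-\lambda)K$ at pairs for which $e$ is heavy. For each $k\in\mathcal K$ and each $v$ with $h(v)\ge k$, choose one descendant $u$ at distance $k$. This gives $n_k$ *test pairs* $(u,v)$ of length $k$.

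*Step 1: no element is heavy for two test pairs of the same length.* Suppose $e$ is heavy for $(u,v)$ and $(u',v')$, with $v\ne v'$. Put $d_1=\mathrm{dist}(u,v')$ and $d_2=\mathrm{dist}(u',v)$. Since $\Phi_e$ has rank one,

$$\Phi_e(u,v)\,\Phi_e(u',v')=\Phi_e(u,v')\,\Phi_e(u',v).$$

It follows that $g(d_1)+g(d_2)\le2g(k)+4\lambda$.

On the other hand, $d_1\ge\mathrm{depth}(u)-\mathrm{depth}(v')$ and $d_2\ge\mathrm{depth}(u')-\mathrm{depth}(v)$. The right-hand sides sum to $2k$. If $d_1,d_2\le k$, equality holds throughout, so $v'$ is the ancestor of $u$ at distance $k$, which is $v$. Thus $\max(d_1,d_2)\ge k+1$ and $d_1+d_2\ge2k$. Convexity and monotonicity now give

$$g(d_1)+g(d_2)\ge g(k+1)+g(k-1)\ge2g(k)+5\lambda,$$

a contradiction.

*Step 2: each chain has large weight.* If $\Phi_e\ne0$, define

$$\omega_e=3\lambda-\ln\max_{u,v}|\Phi_e(u,v)|.$$

Since $K\le1$, we have $\omega_e\ge2\lambda$. If $e$ is heavy for a test pair of length $k$, then

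$$\omega_e\le g(k)+4\lambda\le2g(k). \tag{3}$$

Take the chain of such a pair $(u,v)$, and put

$$\alpha_i=\ln\frac{\max a_{e_i}}{a_{e_i}(u)},\qquad \beta_i=\ln\frac{\max b_{e_i}}{b_{e_i}(v)},\qquad \sigma_i=g(k)-\alpha_i-\beta_i .$$

By (2),

$$\sigma_i=\omega_{e_i}-3\lambda+\ln\big(|\Phi_{e_i}(u,v)|/K_{uv}\big).$$

The last term lies in $[-\lambda,\lambda]$, so $|\sigma_i|\le\omega_{e_i}$.

Lemma 4 gives $\beta_1=0$ and $\alpha_\ell=0$. At each step, either $\beta_{i+1}=\beta_i$, or $\alpha_{i+1}=\alpha_i$ and hence $\beta_{i+1}-\beta_i=\sigma_i-\sigma_{i+1}$. Therefore

$$g(k)=\sigma_\ell+\sum_{i<\ell}(\beta_{i+1}-\beta_i)\le2\sum_{i\le\ell}\omega_{e_i}. \tag{4}$$

*Step 3: summation.* Put $\gamma_k=1-g(k-1)/g(k)$. Multiply (4) by $\gamma_k/g(k)$ and sum over all test pairs. Step 1 and (3) give

$$\sum_{k\in\mathcal K}n_k\gamma_k\le2\sum_e\omega_e\sum_{k:\,g(k)\ge\omega_e/2}\frac{\gamma_k}{g(k)} .$$

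Let $k_0$ be the first index in an inner sum. Its term is at most $1/g(k_0)$, and each later term is at most $1/g(k-1)-1/g(k)$. The inner sum is thus at most $2/g(k_0)\le4/\omega_e$. With at most $3s$ elements, the right-hand side is at most $24s$. ∎

**Proof of Theorem 1.** For (a), apply Lemma 1 with dense blocks, so that $C(r)=r^2$. The size is

$$O\Big(n+\sum_{r=1,2,4,\dots}rn_r\Big)=O\Big(n+\sum_vh(v)\Big).$$

For (b), $g(d)=5\lambda(2^d-1)$. Every $k\ge1$ lies in $\mathcal K$ and has $\gamma_k\ge1/2$. Proposition 1 gives $48s\ge\sum_{k\ge1}n_k$. Adding $s\ge n$ gives $49s\ge\Psi(T)$. ∎

**Proof of Theorem 2(a).** To apply $\mathcal H_r$, write $f(k)=\sum_\xi\hat f_\xi\,\omega^{\xi k}$ for $0\le k<2r$, where $\omega$ is a primitive $2r$-th root of unity. Then $|\hat f_\xi|\le1$. Use two radix-two FFTs with multiplication by $\hat f_\xi$ between them. Lemma 1 gives total size $O(n\log^2n)$.

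In an FFT, each input is joined to each output by one path, with constants of modulus one. So the moduli of all path products from $x_v$ to $w_u$ sum to $O(n)$. Hence $|\Phi_e(u,v)|\le O(nR)K_{uv}$. ∎

**Proof of Theorem 2(b).** Choose a power of two $r\le n$ that maximizes $rn_{4r}$. Grouping the indices $k$ into ranges $[4r',8r')$, with $r'$ a power of two, gives

$$\Psi(T)\le4n+O(\log n)\,rn_{4r}. \tag{5}$$

*A thin pattern.* Put $k=2\log_2r+2$ and $m=k^3$. Choose $Z\subseteq\{0,\dots,2r-2\}$ uniformly at random. By Markov's inequality, with probability at least $1/3$ there are at least $r^2/4$ pairs $0\le i,j<r$ with $i+j\in Z$.

Suppose $I+J\subseteq Z$ for two $m$-element subsets $I,J$ of $\{0,\dots,r-1\}$. Choose $I'\subseteq I$ of size $k$. Since $|I'-I'|\le k^2$, a greedy choice gives $J'\subseteq J$ of size $k$ with $|I'+J'|=k^2$. The probability that $Z$ contains any such set $I'+J'$ is at most $r^{2k}2^{-k^2}\le1/16$. So we can fix a set $Z$ with at least $r^2/4$ pairs and no such $I,J$.

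*Placing it in the tree.* Let $f(d)=1$ if $d-1\in Z$, and $f(d)=1/R$ otherwise. At least $n_{4r}/(8r)$ vertices of height at least $4r$ have the same depth modulo $8r$. From each, take a descending path $z_0,\dots,z_{4r}$. Select the rows $z_{3r+1+i}$ and the columns $z_{3r-j}$, for $0\le i,j<r$.

Within one path, row $i$ and column $j$ are at distance $i+j+1$. Selected vertices from different paths are more than $2r$ apart. If the two starting depths agree, the connecting path passes through both starting vertices. Otherwise, the selected vertices' depths differ by more than $6r$.

The selected submatrix of $K$ therefore has at least $rn_{4r}/32$ ones and no $m\times m$ all-ones submatrix.

*Covering the ones.* For an element $e$, let $U_e$ consist of the $m$ selected rows with largest $a_e$, and $W_e$ of the $m$ selected columns with largest $b_e$. Break ties in a fixed order, and take all of them if there are fewer than $m$.

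Let $(u,v)$ be a selected pair with $K_{uv}=1$, and let $e$ be heavy for it. If $u\notin U_e$ and $v\notin W_e$, then $|\Phi_e|\ge1/(6s)>s\kappa/R$ throughout $U_e\times W_e$. By (2), this is an $m\times m$ all-ones submatrix, which is impossible. So $u\in U_e$ or $v\in W_e$.

In the chain of $(u,v)$, take the last $e_i$ with $v\in W_{e_i}$. It exists because $v\in W_{e_1}$. If $i=\ell$, then $u\in U_{e_i}$. If $i<\ell$, then $b$ changes at the next step, so $a$ does not, and $u\in U_{e_{i+1}}=U_{e_i}$.

The sets $U_e\times W_e$ thus cover all the ones, and $3sm^2\ge rn_{4r}/32$. Combine this with (5), $s\ge n$ and $m=O(\log^3n)$. ∎

### A.3 Subtraction-Free Hankel Blocks

**Proof of Lemma 2.** By exponential row and column scaling, assume that the increments of $\ln F$ have modulus at most $\Lambda/r$. If $r<16\Lambda$, use the dense circuit. Otherwise let $t$ be the largest power of two with $t\le r/(16\Lambda)$, and cut the matrix into $t\times t$ blocks. As $r/t<32\Lambda$, it suffices to spend $O(t\log^{3/2}(2t))$ wires on each block.

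*Small Fourier coefficients.* Divided by its first entry, a block is $[1+\eta(i+j)]$ with $\eta(0)=0$. Its entries are at most $\exp(1/8)<2$. Hence $|\eta(k+1)-\eta(k)|\le1/(8t)$ and $|\eta|\le1/4$.

Set $\eta(2t-1)=\eta(2t)=\eta(2t-2)$, and extend $\eta$ evenly with period $L=4t$. Write $\eta(k)=\sum_\xi\hat\eta_\xi\omega^{\xi k}$, with $\omega=\exp(2\pi\mathrm i/L)$. We use the Cauchy–Schwarz inequality, Parseval's identity for the increments, and the identity $\sum_{\xi\ne0}|1-\omega^\xi|^{-2}=(L^2-1)/12$. They give

$$\mu:=\sum_\xi|\hat\eta_\xi|\le\frac14+\frac1{8t}\cdot\frac L{\sqrt{12}}<\frac12 .$$

Two FFTs and a diagonal multiplication compute $[\eta(i+j)]$ with $O(L\log L)$ wires, in $D=2\log_2L+1$ layers. If every constant is replaced by its modulus, this circuit computes the matrix whose entries all equal $\mu$.

*Removing the phases.* Put $Q=\lceil\pi\sqrt D\rceil$, $\zeta=\exp(2\pi\mathrm i/Q)$ and $\rho=\cos(\pi/Q)$. Then

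$$\rho^D\ge1-\frac{D\pi^2}{2Q^2}\ge\frac12 .$$

The disk of radius $\rho$ lies in the convex hull of the $Q$-th roots of unity. So, for each wire, $\rho c_e=|c_e|\sum_qp_q\zeta^q$ for some probability vector $p$ with at most three nonzero entries.

Replace each node by a bundle $(y_q)_{q\in\mathbb Z_Q}$. Replace each wire by cyclic convolution with $|c_e|p$, which takes at most $3Q$ nonnegative wires. This multiplies the *mass* $\sum_qy_q$ by $|c_e|$, and the *amplitude* $\sum_qy_q\zeta^q$ by $\rho c_e$.

Feed $x_j$ into position $0$ of its bundle, and put $\Sigma=\sum_jx_j$. Output bundle $i$ has mass $\mu\Sigma$ and amplitude $\rho^D\sum_j\eta(i+j)x_j$. Consequently,

$$\rho^{-D}\sum_q(1+\mathrm{Re}\,\zeta^q)\,y_q+(1-\mu\rho^{-D})\,\Sigma=\sum_j(1+\eta(i+j))\,x_j .$$

All coefficients on the left are nonnegative. The size is $O(QL\log L)$, as required. ∎

**Proof of Lemma 3.** We prove the bounds for a class closed under the recursion. Call a Hankel matrix whose order $r$ is a power of two *admissible* if it is generated by

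$$F(k)=\exp(G(k))\,(1+\eta(k)),\qquad G:\mathbb R\to\mathbb R\text{ convex},\qquad|\eta|\le\frac1{4r}.$$

Call it *Gaussian* if, in addition, $G$ is a polynomial of degree at most two.

A log-convex sequence is admissible by linear interpolation. If $\ln F$ is quadratic with leading coefficient $-\theta<0$, reverse the columns. The mixed term of the exponent becomes $2\theta ij$, so the matrix is $[\exp(\theta(i+j)^2)]$ up to row and column scaling.

Let $G'$ denote the right derivative. The increments of $\ln(1+\eta)$ have modulus at most $1/r$. So Lemma 2 gives

$$\text{size }O(r\log^{5/2}(2r))\quad\text{whenever}\quad r\,(G'(2r)-G'(0))=O(\log(2r)). \tag{6}$$

*Step 1: an exact folding identity.* Let $p\in\{4,8\}$, and let $B$ be a power of two with $P=pB\le r$. Put $M=r/P$. Write the indices as

$$i=PI+o_1+a,\qquad j=PJ+o_2+b,$$

where $0\le I,J<M$, $0\le a,b<B$, and $o_1,o_2\in\{0,B,\dots,P-B\}$. We treat the $p^2$ choices of $(o_1,o_2)$ separately and add the results. Fix one choice and put $o=o_1+o_2$.

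For $0\le t\le2M-2$, define the window $W_t=[Pt+o,\ Pt+o+2B]$. Let $\mathcal T$ be any set of indices $t$ that have slopes $\nu_t$ satisfying

$$G(k+Pq)-G(k)-\nu_tPq\ge8|q|\ln(2B)\qquad(k\in W_t,\ q\in\mathbb Z). \tag{7}$$

Fix $y\in\{0,\dots,2B-2\}$ and put $k_m=Pm+o+y$ for $0\le m\le2M-2$. Define

$$E_{mt}=\exp\big(G(k_t)+\nu_tP(m-t)-G(k_m)\big)\quad\text{if }t\in\mathcal T\text{ and }m\ne t,$$

and $E_{mt}=0$ otherwise. By (7), $E_{mt}\le(2B)^{-8|m-t|}$, so every row sum of $E$ is at most $1/(64B)$. Hence the system

$$z_m+\sum_tE_{mt}z_t=1+\eta(k_m)$$

has a unique solution $z=z(y)$. Since $|\eta|\le1/(16B)$, it satisfies

$$\|z-\mathbf 1\|_\infty\le\frac{64}{63}\Big(\frac1{16B}+\frac1{64B}\Big)\le\frac1{4B}.$$

Thus $F_t(y)=\exp(G(Pt+o+y))\,z_t(y)$ generates an admissible matrix of order $B$. It is Gaussian if the original matrix is. Multiplying equation $m=I+J$ by $\exp(G(k_m))$ gives

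$$F(i+j)=\sum_{t\in\mathcal T}e^{\nu_tP(I-t)}\,F_t(a+b)\,e^{\nu_tPJ}\;+\;\mathbf 1[I+J\notin\mathcal T]\,F_{I+J}(a+b). \tag{8}$$

The sum in (8) is applied in three stages:

1. For each $b$, apply $[e^{\nu_tPJ}]_{t,J}$ to the inputs indexed by $J$.
2. For each $t\in\mathcal T$, apply $[F_t(a+b)]_{a,b}$.
3. For each $a$, apply $[e^{\nu_tP(I-t)}]_{I,t}$.

*Step 2: Gaussian matrices.* Let $\theta\ge0$ be the coefficient of $k^2$ in $G$, and assume $r\ge16$. Take $p=4$ and $\nu_t=G'(Pt+o+B)$. The left side of (7) is at least

$$\theta(P^2q^2-2PB|q|)\ge8\theta B^2|q|.$$

So every $t$ can be placed in $\mathcal T$ when $\theta B^2\ge\ln(2B)$.

Choose the least power of two $B\in[\sqrt r/4,\ r/4]$ with this property. If there is none, then $\theta r^2=O(\log r)$ and (6) applies to the whole matrix. Otherwise $M\le\sqrt r$. If $B>\sqrt r$, minimality gives $\theta B^2<4\ln B$, so (6) applies to every matrix in stage 2. If $B\le\sqrt r$, we recurse on those matrices.

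The slope $\nu_t$ is $2\theta Pt$ plus a constant. Up to scaling, the matrix in stage 1 is therefore $[\exp(\theta P^2(t+J)^2)]$, which is covered by two Gaussian blocks of order $M$. The same holds in stage 3.

For each of the 16 choices of offsets, we thus use $4B$ blocks of order $M$ and fewer than $2M$ blocks of order $B$. Since $BM=r/4$, the orders of all these blocks sum to at most $24r$.

Let $c(r)$ be the worst ratio of optimal size to order over Gaussian matrices of order at most $r$. We have shown

$$c(r)\le24\,c(\sqrt r)+O(\log^{5/2}r),\qquad c(16)\le16 .$$

As $\log_224<4.6$, this gives $c(r)=O(\log^{4.6}(2r))$.

*Step 3: all admissible matrices.* Take $p=8$. Let $\delta_t$ be the difference, and $\nu_t$ the average, of the values of $G'$ at the two ends of $W_t$.

For $k\in W_t$ and $q\ge1$, we have $G'-\nu_t\ge-\delta_t/2$ on $[k,k+Pq]$, and $G'-\nu_t\ge\delta_t/2$ on the part outside $W_t$. So the left side of (7) is at least

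$$\frac{\delta_t}2\,(Pq-4B)\ge2B\delta_tq .$$

The case $q\le-1$ is symmetric. We may therefore take $\mathcal T=\{t:B\delta_t\ge4\ln(2B)\}$.

Evaluate stages 1 and 3 densely, with $O(BM^2)$ wires, and recurse in stage 2. The last term of (8) consists of at most $M^2$ blocks, each covered by (6). Let $c(r)$ now denote the worst ratio over admissible matrices of order $r$. With 64 choices of offsets and $BM=r/8$,

$$c(r)\le16\,c\big(r/(8M)\big)+O(M\log^{5/2}r).$$

Fix $M=2^{\lceil\sqrt{\log_2r}\rceil}$ from the original order and keep it at all levels. Use dense evaluation once the order is below $8M$. There are at most $\sqrt{\log_2r}$ levels, so $c(r)=2^{O(\sqrt{\log r})}$. ∎

**Proof of Theorem 3.** If $C(r)=O(r\log^\alpha(2r))$, Lemma 1 gives size

$$O\Big(n+\sum_v\ \sum_{i\ge0:\,2^i\le h(v)}(i+1)^\alpha\Big)=O\Big(\sum_v\log^{\alpha+1}(2+h(v))\Big).$$

Part (a) follows from Lemma 3 with $\alpha=4.6$. Part (c) follows directly from Lemmas 1 and 3.

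For (b), split $\mathcal H_r$ into quadrants. On the three quadrants other than the top left, $i+j\ge r/2$, so Lemma 2 applies with $\Lambda=1$. Recursing on the top-left quadrant gives $C(r)=O(r\log^{3/2}(2r))$.

For the lower bound, apply Proposition 1 with $g(k)=\theta k^2$. Every $k\ge1$ lies in $\mathcal K$ and has $\gamma_k\ge1/k$. Finally, $\sum_{k\ge1}n_k/k\ge\sum_v\ln(1+h(v))$. ∎

## B Spanning Trees of the Grid

**Proof of Corollary 1.** Part 1 is immediate from the definition of $\Psi$.

*Part 2.* Fix $k\ge1$. Among the vertices of height at least $k$, take a depth class modulo $k$ with at most $n_k/k$ members. Every vertex is within tree distance $2k$ of this class or of the root. Such a ball has at most $25k^2$ vertices, so

$$N\le25k^2(n_k/k+1).$$

Hence $n_k\ge N/(50k)$ for $k\le\sqrt{N/50}$. Summing over $k$ gives $\Psi=\Omega(N\log N)$.

*Part 3.* We use the standard recursive construction for the grid (see Alon et al., 1995). Let $T_0$ be one vertex. Form $T_i$ from four copies of $T_{i-1}$, joined by three edges of the central unit square.

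Let $D_i$ be the largest distance between two corners of $T_i$, and $E_i$ the largest distance between a vertex and a corner. Then

$$D_i\le2D_{i-1}+3,\qquad E_i\le E_{i-1}+3+D_{i-1}.$$

So $D_i\le3(2^i-1)$ and $E_i\le3\cdot2^i$, and $T_i$ has diameter at most $6\cdot2^i$.

Exactly $2N/2^i$ grid edges have a smallest enclosing dyadic square of side $2^i$. Each level therefore contributes at most $12N$ to the total stretch, and the average stretch is $O(\log N)$.

We claim that $n_k\le128N/k$ for all $k\ge1$. This is trivial unless $4\le k\le6\sqrt N$. In that range, take at least $n_k/(2k)$ vertices of height at least $k$ with the same depth modulo $2k$, and choose for each a descendant at distance $k$. These descendants are pairwise at distance at least $2k$.

Tile the grid by dyadic squares with side in $(k/8,k/4]$. Each has tree diameter below $2k$, so it contains at most one chosen descendant. There are at most $64N/k^2$ squares, which proves the claim.

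It follows that $\Psi=O(N\log N)$. By Lemmas 1 and 3, every Gaussian mask has an exact subtraction-free circuit of size

$$O\Big(N+\sum_{i\ge0}\frac N{2^i}\,(i+1)^{4.6}\Big)=O(N).\qquad∎$$
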